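# Sharp Convergence Rates for Asynchronous Parallel Optimization Under the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Processors that do not wait for one another must compute with outdated data. We determine what this costs when block coordinate descent is applied to smooth functions that satisfy the Polyak-Łojasiewicz condition. With $n$ processors, delay bound $B$, and condition number $\kappa>1$, the best error decay that a constant stepsize can guarantee is $\exp\big(-(4+o(1))\,t/(\kappa\sqrt n B^2)\big)$ as $n,B\to\infty$. For $n\ge5$ and $\kappa\ge41$, we also prove that no smooth time-invariant rule driven by local partial gradients improves the order of this rate. In particular, momentum gives no acceleration, even for strongly convex quadratics and delays of one timestep. The bounds are evaluated on a logistic regression problem.

## I. Introduction

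Large problems in learning, estimation, and control are often solved by dividing the decision variables among processors. In an asynchronous implementation, each processor updates its own block using whatever values it last received from the others [2]. No time is spent waiting, but different processors evaluate gradients at different points.

We study objectives that satisfy the Polyak-Łojasiewicz (PL) condition, which gives linear convergence of gradient descent without convexity [3]. For such objectives, Yazdani and Hale [1, Theorem 1] showed that asynchronous block coordinate descent (BCD) with a small stepsize $\gamma$ has error at most $(1-\gamma\mu)^{k-1}\eta$ at time $kB$. Here $\mu$ is the PL constant, $\eta$ is unspecified, and the set of minimizers is assumed finite. With the Lipschitz constant normalized to $L=1$, their proof requires $\gamma=O(\mu n^{-6}B^{-5})$. The resulting time to reach accuracy $\epsilon$ is of order $\kappa^2n^6B^6\log(1/\epsilon)$, where $\kappa=L/\mu$.

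Linear rates under error bounds appear in [4]–[6], and other delay models and stepsize rules appear in [7], [8]. The closest stepsize rule to ours is due to Davis [9], who proves convergence under the Kurdyka-Łojasiewicz property. When every processor updates at every timestep, his rule allows stepsizes of about $1/(2L\sqrt nB)$, so the order of our stepsize bound is not new. To our knowledge, the worst-case convergence rate has not been determined, even in order.

Momentum has been combined with asynchrony under random block selection [10] and under diagonal dominance [11]. Gürbüzbalaban et al. [12] recently gave a constant-parameter momentum method that retains the accelerated $\sqrt\kappa$ complexity when the whole gradient has one fixed delay. We show that this is impossible once delays may differ between links.

***Contributions:***

- We prove an explicit linear rate for all stepsizes below a bound $\gamma_0$, with no assumption on the set of minimizers. It gives complexity $O(\kappa\sqrt nB^2\log(1/\epsilon))$. For large $B$, the guaranteed decay at any fixed fraction of $\gamma_0$ is the same, to leading order, as without communication delays.
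- We show that for large $n$ the algorithm can diverge just above $\gamma_0$, for every $\kappa>1$. This determines its optimal worst-case rate, including the leading constant.
- We prove a lower bound of the same order for all stationary methods, which may have any finite amount of memory and different parameters on each processor. The proof builds on the gain-margin approach to synchronous lower bounds in [13], [14].

Section II gives the model and Section III the results. Section IV treats an example, Section V concludes, and the Appendix contains the proofs.

## II. Background and Asynchronous Algorithm

This section fixes the class of objectives and the model of asynchrony. Throughout, $[n]=\{1,\dots,n\}$, vector norms are Euclidean, and matrix norms are spectral.

### A. Optimization Problem

The goal is to minimize a differentiable function $f:\mathbb R^m\to\mathbb R$ with $f^*:=\inf f>-\infty$.

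**Definition 1** *(PL Inequality).* The function $f$ is $\mu$-PL if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. △

**Assumption 1.** There are constants $0<\mu\le L$ and $0\le\ell\le L$ such that $f$ is $\mu$-PL and, for all $x,y$,
$$-\frac\ell2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2. \tag{1}$$

For $\ell=L$, condition (1) says exactly that $\nabla f$ is $L$-Lipschitz, as in [1]. For $\ell=0$ it adds convexity. Infinite solution sets are allowed, as in rank-deficient least squares.

### B. Asynchronous Parallel Block Coordinate Descent

Write $x=(x_1,\dots,x_n)$ in blocks, and let $\nabla_if$ be the gradient with respect to block $i$. Processor $i$ owns $x_i(t)$ and updates it at the times in a set $T^i\subseteq\{0,1,\dots\}$. It computes with the local copy
$$x^i(t)=\big(x_1(\tau^i_1(t)),\dots,x_n(\tau^i_n(t))\big),\qquad\tau^i_i(t)=t,$$
where $x(t)=x(0)$ for $t<0$. The sets $T^i$ and times $\tau^i_j(t)$ form a *schedule*.

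**Assumption 2.** There are integers $B\ge1$ and $D\ge\max\{1,B-1\}$ such that, for all $i,j\in[n]$:

1. Any $B$ consecutive nonnegative times include an element of $T^i$.
2. $t-D\le\tau^i_j(t)\le t$ for all $t\in T^i$.

The partially asynchronous model of [1], [2] is the case $D=B-1$. Larger values of $D$ describe networks in which communication is slower than computation.

> **Algorithm 1: Asynchronous BCD**
>
> Input: a stepsize $\gamma>0$ and a point $x(0)$.
>
> For $t=0,1,\dots$ and each $i\in[n]$:
> - If $t\in T^i$, set $x_i(t+1)=x_i(t)-\gamma\nabla_if(x^i(t))$.
> - Otherwise, set $x_i(t+1)=x_i(t)$.

## III. Convergence Analysis

We give the rate of Algorithm 1, show that it is sharp, and then compare it with more general methods.

### A. Convergence Under the PL Inequality

Let $\Delta:=f(x(0))-f^*$ and
$$\gamma_0:=\frac{4}{2L+(L+\ell)(\sqrt n+1)D}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\gamma=\theta\gamma_0$ with $\theta\in(0,1)$, and set*
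$$\psi:=\max\left\{\frac{1-\theta}{66},\;1-\frac{100\,\theta}{(1-\theta)B}\right\}.$$
*Then, for every integer $k\ge0$, Algorithm 1 satisfies*
$$f(x(t))-f^*\le(1-2\gamma\mu\psi)^k\Delta\qquad\text{for all }t\ge kB, \tag{2}$$
$$\sum_{t\ge kB}\|x(t+1)-x(t)\|^2\le\frac{2\gamma}{1-\theta}(1-2\gamma\mu\psi)^k\Delta. \tag{3}$$
*Moreover, $x(t)$ converges linearly to a minimizer of $f$.*

*Proof:* Given in Appendix A. ∎

The contraction factor is at least as good as the factor $1-\gamma\mu$ of [1] whenever $\theta\le B/(B+200)$. For any fixed $\theta<1$, we have $\psi\to1$ as $B\to\infty$. By [1, Lemma 1], smooth functions that satisfy the Regularity Condition are PL, so Theorem 1 covers them too.

The coefficient $2$ in (2) is best possible. Consider the *slow schedule*, in which all processors update at times $0,B,2B,\dots$ with no communication delay. For $f(x)=\frac\mu2\|x\|^2$ it gives
$$f(x(kB))=(1-\gamma\mu)^{2k}f(x(0)). \tag{4}$$

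### B. Sharpness of the Rate

**Theorem 2.** *Fix $0<\mu<L$, $\ell\in[0,L]$, and $\varepsilon\in(0,1]$. There is $n_0$ such that the following holds for all $n\ge n_0$, all $B$ and $D$, and all $\gamma\ge(1+\varepsilon)\gamma_0$. There are a function on $\mathbb R^n$ with a unique minimizer, a starting point, and a schedule for which Assumptions 1 and 2 hold and Algorithm 1 has $f(x(t))\to\infty$.*

*Proof:* Given in Appendix B. ∎

**Definition 2** *(Guaranteed Rate).* A method achieves rate $r>0$ on a class of functions if there is a constant $C$ such that
$$f(x(t))-f^*\le Ce^{-rt}\big(f(x(0))-f^*\big)$$
for every $f$ in the class, every schedule satisfying Assumption 2, and every $t\ge0$. △

Our classes are invariant under translation, so the starting point does not matter. Let $r_{\rm BCD}$ be the supremum, over all stepsizes, of the rates that Algorithm 1 achieves on the functions satisfying Assumption 1.

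**Corollary 1.** *For all parameter values, $r_{\rm BCD}\ge1/(198\,\kappa\sqrt nBD)$. For fixed $\mu<L$ and $\ell$,*
$$r_{\rm BCD}=(1+o(1))\,\frac{8\mu}{(L+\ell)\sqrt n\,BD}\qquad\text{as }\min\{n,B\}\to\infty,$$
*uniformly in $D$. In the setting of [1], this is $(4+o(1))/(\kappa\sqrt nB^2)$.*

*Proof:* By (2), the rate $2\gamma\mu\psi/B$ is achieved. Taking $\theta=1/2$ and using $\gamma_0\ge2/(3L\sqrt nD)$ gives the first claim. Taking $\theta=1-B^{-1/2}$ gives $r_{\rm BCD}\ge(1-O(B^{-1/2}))\,2\gamma_0\mu/B$.

Conversely, fix $\varepsilon$. For large $n$, Theorem 2 shows that a positive rate requires $\gamma<(1+\varepsilon)\gamma_0$. Since $\gamma_0\mu\le4/\sqrt n$, equation (4) then gives
$$r\le-\tfrac2B\ln(1-\gamma\mu)\le(1+\varepsilon+o(1))\,2\gamma_0\mu/B.$$
Finally, $\gamma_0=(4+o(1))/((L+\ell)\sqrt nD)$. ∎

### C. Optimality Among Stationary Methods

We now allow each processor to pass its partial gradients through a dynamical system of its own.

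**Definition 3** *(Stationary Method).* Processor $i$ keeps a finite-dimensional state $\xi_i$ and publishes the block $x_i=X_i(\xi_i)$. At each $t\in T^i$, it replaces $\xi_i$ by $F_i\big(\xi_i,\nabla_if(x^i(t))\big)$. The initial state $\xi_i^0$ satisfies $F_i(\xi_i^0,0)=\xi_i^0$, and $F_i$ and $X_i$ are differentiable at $(\xi^0_i,0)$ and $\xi_i^0$, respectively. These objects may depend on $i,n,B,D,\mu,L$, but not otherwise on $f$ or the schedule. △

The class contains Algorithm 1, the heavy ball method, and every constant-coefficient multistep method started at rest. It also contains Nesterov's constant-parameter method and the recurrence of [12], with each processor publishing its block of the extrapolated point.

For $n\ge5$, let $q(n)$ be the largest prime power $q\le n$ with $q\equiv1\pmod4$. Write
$$\nu_q:=\frac{(q-1)(\sqrt q-1)}{4q}.$$
The prime number theorem for arithmetic progressions gives $q(n)/n\to1$, and hence $\nu_{q(n)}=(1+o(1))\sqrt n/4$.

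**Theorem 3.** *Let $n\ge5$ and $\kappa\ge41$, and let each processor own one coordinate. Suppose that a stationary method achieves rate $r$ on the quadratics on $\mathbb R^n$ whose Hessians have spectrum in $[\mu,L]$. Then*
$$r\le\frac{8}{\big(\nu_{q(n)}(\kappa-4)-4\big)BD}\le\frac{336}{\kappa\sqrt n\,BD}.$$

*Proof:* Given in Appendix C. ∎

These quadratics satisfy Assumption 1 for every $\ell$. For such $n$ and $\kappa$, the best rate of a stationary method is therefore $\Theta(1/(\kappa\sqrt nBD))$ on strongly convex quadratics, on strongly convex functions, and on PL functions alike. Algorithm 1 attains this order. The conclusion holds even for $B=D=1$.

Some restriction on the method is necessary. Processors that label their values with round numbers and wait for complete rounds can simulate a synchronous method [15]. Definition 3 excludes such protocols.

## IV. Case Study

We evaluate Theorem 1 for the logistic regression experiment reported in [1], which uses $n=20$, $\gamma=10^{-3}$, and $B\in\{10,100,1000\}$. The objective is convex and the feature vectors have unit norm. We may therefore take $\ell=0$ and, up to a negligible regularization term, $L=1/4$. With $D=B-1$, the formulas give the following values, rounded down.

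| $B$ | $\gamma_0$ | $\psi$ at $\gamma=10^{-3}$ |
|---|---|---|
| 10 | 0.312 | 0.96 |
| 100 | 0.0294 | 0.96 |
| 1000 | 0.00292 | 0.94 |

Theorem 1 thus covers all three runs, with a factor of at most $1-1.88\gamma\mu$ per $B$ timesteps. The stepsize conditions in the proof in [1] require $\gamma<2\times10^{-10}$ already for $B=10$.

## V. Conclusions

We found the worst-case rate of asynchronous BCD under the PL condition, with its exact leading constant as $n$ and $B$ grow. We also showed that stationary methods can improve it by at most a constant factor. The best constant among stationary methods remains open, as does the case of coefficients that vary with a processor's update count.

## References

[1] K. Yazdani and M. Hale, "Asynchronous parallel nonconvex optimization under the Polyak-Łojasiewicz condition," arXiv:2102.04547, 2021.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

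[3] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *ECML PKDD*, 2016.

[4] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM J. Optim.*, vol. 1, no. 4, 1991.

[5] Y. Zhou, Y. Yu, W. Dai, Y. Liang, and E. P. Xing, "Distributed proximal gradient algorithm for partially asynchronous computer clusters," arXiv:1704.03540, 2017.

[6] L. Cannelli, F. Facchinei, G. Scutari, and V. Kungurtsev, "Asynchronous optimization over graphs: Linear convergence under error bound conditions," arXiv:2010.09057, 2020.

[7] T. Sun, R. Hannah, and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494, 2017.

[8] M. Ubl and M. T. Hale, "Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes," arXiv:2203.11307, 2022.

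[9] D. Davis, "The asynchronous PALM algorithm for nonsmooth nonconvex problems," arXiv:1604.00526, 2016.

[10] R. Hannah, F. Feng, and W. Yin, "A2BCD: An asynchronous accelerated block coordinate descent algorithm with optimal complexity," arXiv:1803.05578, 2018.

[11] E. Pond, Y. Zhao, and M. Hale, "A distributed asynchronous generalized momentum algorithm without delay bounds," arXiv:2508.08218, 2025.

[12] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[13] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," arXiv:2305.06593, 2023.

[14] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

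[15] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, no. 4, 1985.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] A. E. Brouwer and W. H. Haemers, *Spectra of Graphs*. Springer, 2012.

## VI. Appendix

### A. The Convergence Rate

Let $s_i(t)=-\nabla_if(x^i(t))$ for $t\in T^i$ and $s_i(t)=0$ otherwise, so that $x(t+1)=x(t)+\gamma s(t)$ for every integer $t$. Set
$$\delta=\frac{L+\ell}2,\quad b=\frac{\gamma\delta(\sqrt n+1)}2,\quad J=\Big\lceil\frac DB\Big\rceil+1,\quad\beta=\frac{1-\theta}2,\quad h=\frac{bJ}{2\beta}.$$
Since $D/B\ge1/2$, we have $J\le4D/B$. The definitions therefore give
$$\theta=\frac{\gamma L}2+bD,\qquad\frac{\gamma L}2\le b\le h\le\frac{4\theta}{(1-\theta)B}. \tag{5}$$

By (1), the function $g=f+\frac\ell2\|\cdot\|^2$ is convex and satisfies the upper bound in (1) with constant $2\delta$. Hence [16, Theorem 2.1.5]
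$$\|\nabla g(y)-\nabla g(z)\|^2\le2\delta\langle\nabla g(y)-\nabla g(z),y-z\rangle.$$
Expanding a square shows that $\varphi:=g-\frac\delta2\|\cdot\|^2$ has a $\delta$-Lipschitz gradient. Since $f-\varphi$ is a multiple of $\|\cdot\|^2$,
$$\nabla_if(y)-\nabla_if(z)=\nabla_i\varphi(y)-\nabla_i\varphi(z)\qquad\text{whenever }y_i=z_i. \tag{6}$$

We measure recent movement by
$$R(t):=\bigg(\sum_{j=1}^n\Big(\sum_{\tau=t-D}^{t-1}\|s_j(\tau)\|\Big)^2\bigg)^{1/2}.$$

**Lemma 1.** For all $t\ge0$,
$$\langle\nabla f(x(t)),s(t)\rangle\le-\|s(t)\|^2+\frac{\gamma\delta}2R(t)\Big(\|s(t)\|+\sum_i\|s_i(t)\|\Big).$$

*Proof:* Let $c=\frac12(x(t)+x(t-D))$. For $t-D\le\tau\le t$,
$$\|x_j(\tau)-c_j\|\le\tfrac12\|x_j(\tau)-x_j(t)\|+\tfrac12\|x_j(\tau)-x_j(t-D)\|\le\frac\gamma2\sum_{\tau'=t-D}^{t-1}\|s_j(\tau')\|.$$
So $x(t)$, and each $x^i(t)$ with $t\in T^i$, lies within $\gamma R(t)/2$ of $c$. By (6),
$$\langle\nabla f(x(t)),s(t)\rangle+\|s(t)\|^2=\langle\nabla\varphi(x(t))-\nabla\varphi(c),s(t)\rangle+\sum_i\langle\nabla_i\varphi(c)-\nabla_i\varphi(x^i(t)),s_i(t)\rangle.$$
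The Lipschitz property of $\nabla\varphi$ gives the claim. ∎

Divide time into windows $I_k=\{kB,\dots,kB+B-1\}$. Call the first update of a processor in a window *leading*. Leading updates supply the guaranteed progress. They are also sparse in time when $B$ is large, so we can give them a small weight $\sigma$ in the error estimates. This is the source of the sharp constant.

Let $S(t)$ be the set of processors that make a leading update at time $t$. Define nonnegative numbers $p(t)$, $\bar p(t)$, and $E(t)$ by
$$p(t)^2=\sum_{i\in S(t)}\|s_i(t)\|^2,\qquad\bar p(t)^2=\|s(t)\|^2-p(t)^2,\qquad E(t)=\bar p(t)^2+\sigma p(t)^2.$$
We run the argument with two choices of parameters:

- **Plain:** $\sigma=1$, $N=D$, $\omega(t)=1$, and $\alpha=\beta$.
- **Weighted,** used only if $h<1/25$: $\sigma=8h$, $N=D+4J/\sigma$, $\omega(t)=1+4|S(t)|/(\sigma n)$, and $\alpha=1-9h$.

By (5), the quantity $1-\gamma L/2-bN$ equals $2\beta$ in the plain case and $\beta$ in the weighted case. In both cases, $bN+\beta\le1$.

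**Lemma 2.** In both cases, the sum of $\omega$ over any $D$ consecutive times is at most $N$, and
$$R(t)^2\le N\sum_{\tau=t-D}^{t-1}E(\tau),\qquad\|s(t)\|+\sum_i\|s_i(t)\|\le(\sqrt n+1)\sqrt{\omega(t)E(t)}.$$

*Proof:* The plain case follows directly from the Cauchy-Schwarz inequality.

In the weighted case, any $D$ consecutive times meet at most $J$ windows, and so contain at most $J$ leading updates of each processor. This proves the claim about $\omega$. Next apply Cauchy-Schwarz to each inner sum in $R(t)^2$, with weight $\sigma$ on leading updates and weight $1$ elsewhere. The reciprocal weights sum to at most $D+J/\sigma\le N$, which gives the bound on $R(t)$. Finally, omitting the argument $t$,
$$\|s\|+\sum_i\|s_i\|\le(\sqrt n+1)\bar p+2\sqrt{|S|}\,p\le\sqrt{(\sqrt n+1)^2+4|S|/\sigma}\,\sqrt E\le(\sqrt n+1)\sqrt{\omega E}.\qquad∎$$

As in [7], [9], we add a weighted sum of recent steps to the objective. Our weights depend on the schedule:
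$$V(t):=f(x(t))-f^*+\frac{\gamma b}2\sum_{\tau=t-D}^{t-1}E(\tau)\sum_{t'=t}^{\tau+D}\omega(t').$$

**Lemma 3.** For all $t\ge0$,
$$V(t)-V(t+1)\ge\gamma\max\big\{\alpha p(t)^2+\beta E(t),\ \beta\|s(t)\|^2\big\}.$$

*Proof:* Write $\Sigma=\sum_{\tau=t-D}^{t-1}E(\tau)$. By Lemma 2, the last term in Lemma 1 is at most
$$b\sqrt{N\Sigma\,\omega(t)E(t)}\le\tfrac b2\big(NE(t)+\omega(t)\Sigma\big).$$
The upper bound in (1) then gives
$$f(x(t+1))-f(x(t))\le-\gamma\big(1-\tfrac{\gamma L}2\big)\|s(t)\|^2+\tfrac{\gamma b}2\big(NE(t)+\omega(t)\Sigma\big).$$
From $t$ to $t+1$, the double sum in $V$ changes by $E(t)\sum_{t'=t+1}^{t+D}\omega(t')-\omega(t)\Sigma$, which is at most $NE(t)-\omega(t)\Sigma$. Therefore
$$V(t)-V(t+1)\ge\gamma\Big[\big(1-\tfrac{\gamma L}2\big)\|s(t)\|^2-bNE(t)\Big].$$
The bracket is at least $\beta\|s\|^2$ because $E\le\|s\|^2$. In the plain case it equals $2\beta\|s\|^2\ge\alpha p^2+\beta E$. In the weighted case it equals $(1-\frac{\gamma L}2)(1-\sigma)p^2+\beta E$, and $(1-\frac{\gamma L}2)(1-\sigma)\ge1-9h$ by (5). ∎

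Define
$$P_k=\sum_{t\in I_k}p(t)^2,\qquad Z_k=\sum_{t\in I_k}E(t),\qquad Y_k=\frac1J\sum_{j=0}^{J-1}Z_{k-j},$$
where $Z_k=0$ for $k<0$. By the choice of $J$, we have $\sum_{\tau=t-D}^{t-1}E(\tau)\le JY_k$ for every $t\in I_k$.

**Lemma 4.** For all $k\ge0$, $\|\nabla f(x(kB))\|\le\sqrt{P_k}+\sqrt{8h\beta Y_k}$.

*Proof:* Let $t_i\in I_k$ be the time of the leading update of processor $i$. The points $x^i(t_i)$ and $x(kB)$ have the same $i$-th block. Since $D\ge B-1$, the times $kB$ and $\tau^i_j(t_i)$ all lie in $[t_i-D,t_i]$, so these points are within $\gamma R(t_i)$ of each other. By (6) and Lemma 2,
$$\|\nabla_if(x(kB))+s_i(t_i)\|^2\le\gamma^2\delta^2NJY_k.$$
The sum over $i$ is at most $4b^2NJY_k\le4bJY_k=8h\beta Y_k$. Since $\sum_i\|s_i(t_i)\|^2=P_k$, the triangle inequality gives the claim. ∎

*Proof of Theorem 1:* Let
$$U_k=V(kB)+\gamma\beta\sum_{j=1}^{J-1}\Big(1-\frac jJ\Big)Z_{k-j},$$
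so that $U_0=\Delta$. From $k$ to $k+1$, the second term changes by $\gamma\beta(Z_k-Y_k)$. Summing Lemma 3 over $I_k$ therefore gives
$$U_{k+1}\le U_k-\gamma(\alpha P_k+\beta Y_k). \tag{7}$$

We also have $U_k\le f(x(kB))-f^*+\gamma JY_k$, because $bN+\beta\le1$. By (5), $2\mu\gamma J\le4bJ=8h\beta$. The PL inequality, Lemma 4, and Cauchy-Schwarz now give
$$2\mu U_k\le\big(\sqrt{P_k}+\sqrt{8h\beta Y_k}\big)^2+8h\beta Y_k\le\Big(\frac1\alpha+16h\Big)(\alpha P_k+\beta Y_k). \tag{8}$$

If $\psi=(1-\theta)/66$, use the plain parameters. Then (5) gives $1/\alpha+16h\le1/\psi$. Otherwise the second entry in the definition of $\psi$ is positive, so $h<1/25$. The weighted parameters then give
$$\Big(\frac1\alpha+16h\Big)^{-1}\ge(1-9h)(1-16h)\ge1-25h\ge\psi.$$
In either case, (7) and (8) yield $U_{k+1}\le(1-2\gamma\mu\psi)U_k$.

This factor is positive. Indeed, (5) gives $\theta\ge\gamma L(1+D)/2$, so $2\gamma\mu\le4\theta/B$, and either $\psi\le1/66$ or $\theta/B<1/100$. Hence $U_k\le(1-2\gamma\mu\psi)^k\Delta$.

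Since $V$ is nonincreasing, $f(x(t))-f^*\le V(kB)\le U_k$ for $t\ge kB$, which is (2). Lemma 3 and $V\ge0$ give $\gamma\beta\sum_{t\ge kB}\|s(t)\|^2\le U_k$, which is (3). By (3), the distance traveled during $I_k$ decays geometrically in $k$. So $x(t)$ converges linearly, and its limit is a minimizer by (2). ∎

### B. Divergence Above the Stepsize Bound

Both lower bounds rest on the classical fact that deleting entries of a Hadamard-type matrix can enlarge its norm by a factor of order $\sqrt n$. From now on, each processor owns one coordinate.

Let $q\le n$ be a prime power with $q\equiv1\pmod4$, and identify the first $q$ processors with the field $\mathbb F_q$. The Paley graph joins $i$ and $j$ when $i-j$ is a nonzero square. It is regular of degree $(q-1)/2$, and its remaining eigenvalues are $(-1\pm\sqrt q)/2$ [17, Chapter 9].

Let $A$ be its adjacency matrix divided by $(q-1)/2$ and padded with zeros to size $n\times n$. Let $u$ have its first $q$ entries equal to $q^{-1/2}$ and the others zero. Then
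$$A=uu^T+\frac{\Pi_+}{\sqrt q+1}-\frac{\Pi_-}{\sqrt q-1}, \tag{9}$$
where $uu^T,\Pi_+,\Pi_-$ are mutually orthogonal projections that sum to the projection onto the first $q$ coordinates. Put $\Pi=\Pi_++\Pi_-$.

In the *Paley schedule*, every processor updates at every time. We take $\tau^i_j(t)=t-D$ if $ij$ is an edge, and $\tau^i_j(t)=t$ otherwise. This schedule satisfies Assumption 2.

**Lemma 5.** Let $H=\lambda I+c_+\Pi_+-c_-\Pi_-$ with $c_\pm\ge0$, and set
$$a=\nu_q\Big(c_++\frac{\sqrt q+1}{\sqrt q-1}\,c_-\Big).$$
Under the Paley schedule, the vector whose $i$-th entry is $(Hx^i(t))_i$ equals $Hx(t)-aA\big(x(t)-x(t-D)\big)$.

*Proof:* On an edge $ij$, we have $A_{ij}=2/(q-1)$ and $\Pi_{ij}=-1/q$. Solving (9) gives
$$(\Pi_+)_{ij}=\frac{\sqrt q-1}{2q},\qquad(\Pi_-)_{ij}=-\frac{\sqrt q+1}{2q}.$$
Thus $H_{ij}=aA_{ij}$ on edges, and these are exactly the entries that multiply delayed values. ∎

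The motion along $u$ will obey the following scalar recursion.

**Lemma 6.** Let $c,\Gamma>0$, let $v(t)=0$ for $t\le0$, and for $t\ge0$ let
$$v(t+1)=v(t)+c\big(1-v(t)\big)+\frac\Gamma D\big(v(t)-v(t-D)\big). \tag{10}$$

1. If $\vartheta>0$ and $\vartheta+cD\le\Gamma\vartheta/(1+\vartheta)$, then $v(t+1)\ge c+(1+\vartheta/D)v(t)$ for all $t\ge0$. In particular, $v$ is nondecreasing and $v(t)\ge ct$.
2. If $\Gamma=1+\eta$ with $0<\eta\le1/6$ and $cD\le\eta^2/6$, then part 1 applies, and $v(t)-v(t-D)\le6\eta(1+v(t))$ for all $t$.

*Proof:* For part 1, suppose the claim holds before time $t$. Then $v(t)\ge(1+\vartheta/D)^Dv(t-D)\ge(1+\vartheta)v(t-D)$, so $v(t)-v(t-D)\ge\frac\vartheta{1+\vartheta}v(t)$. Substituting this in (10) proves the claim at time $t$.

For part 2, the choice $\vartheta=\eta/2$ satisfies the hypothesis of part 1, because $\frac{\Gamma\vartheta}{1+\vartheta}-\vartheta=\frac{\eta^2}{4+2\eta}\ge\frac{\eta^2}6$. We show by induction that
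$$v(t+1)-v(t)\le\frac{6\eta}D\big(1+v(t)\big).$$
If this holds before time $t$, then $1+v(t)\le e^{6\eta}(1+v(t-D))$. Since $1-e^{-y}\le y-y^2/3$ on $[0,1]$,
$$v(t)-v(t-D)\le6\eta(1-2\eta)\big(1+v(t)\big),$$
which implies the asserted bound. By (10) and $(1+\eta)(1-2\eta)\le1-\eta$,
$$D\big(v(t+1)-v(t)\big)\le\eta^2/6+6\eta(1-\eta)\big(1+v(t)\big)\le6\eta\big(1+v(t)\big).$$
This closes the induction. ∎

For $\ell>0$, the sharp constant calls for indefinite quadratics, which are not PL. The next lemma places such a quadratic inside a PL function.

**Lemma 7.** Let $\mu<L$, $\lambda=(\mu+L)/2$, and $\varepsilon\in(0,1]$. There is $K\ge1$, depending only on $\mu,L,\varepsilon$, with the following property. For each $\zeta\in[0,1-\varepsilon/4]$, let
$$H_\zeta=\lambda I+\zeta(L-\lambda)\Pi_+-\zeta(\lambda+\ell)\Pi_-.$$
Then there is a function $f$ satisfying Assumption 1 such that $f(0)=0$, $f(x)\ge\frac\mu2\|x\|^2$ everywhere, and $f(x)=\frac12x^TH_\zeta x$ on the open cone $\{x:\|\Pi x\|<e^{-2K}\|x\|\}$.

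*Proof:* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Let $C_\chi$ bound $|\chi'|$ and $|\chi''|$. Put $M=H_\zeta-\lambda I$, $Q(x)=\frac12x^TMx$, and $\rho(x)=\ln(\|\Pi x\|/\|x\|)$. Define
$$f(x)=\frac\lambda2\|x\|^2+\chi\big(\rho(x)/K\big)Q(x),$$
where the last term is zero if $\Pi x=0$. This function has the required form on the cone. It is smooth away from the origin and homogeneous of degree two, so it is continuously differentiable everywhere.

Since $M=\Pi M\Pi$ and $\|M\|\le2L$, at points with $\Pi x\ne0$ we have
$$|Q|\le L\|\Pi x\|^2,\quad\|\nabla Q\|\le2L\|\Pi x\|,\quad\|\nabla\rho\|\le\frac2{\|\Pi x\|},\quad\|\nabla^2\rho\|\le\frac2{\|\Pi x\|^2}.$$
At these points,
$$\nabla^2f-(\lambda I+\chi M)=\frac{\chi'}K\big(\nabla\rho\nabla Q^T+\nabla Q\nabla\rho^T+Q\nabla^2\rho\big)+\frac{\chi''}{K^2}Q\,\nabla\rho\nabla\rho^T,$$
which has norm at most $14C_\chi L/K$. The spectrum of $\lambda I+\chi M$ lies in $[-\ell+m_0,L-m_0]$, where $m_0=\varepsilon(L-\mu)/8$.

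Choose $K$ so that $14C_\chi L/K\le m_0$ and $2Le^{-2K}\le\lambda-\mu$. Then $-\ell I\preceq\nabla^2f\preceq LI$ away from the origin. This gives (1) on segments that avoid the origin, and on all segments by continuity.

The cutoff vanishes unless $\|\Pi x\|\le e^{-K}\|x\|$, so $f(x)\ge(\frac\lambda2-Le^{-2K})\|x\|^2\ge\frac\mu2\|x\|^2$. Euler's identity $\langle\nabla f(x),x\rangle=2f(x)$ then gives, for $x\ne0$,
$$\|\nabla f(x)\|^2\ge4f(x)^2/\|x\|^2\ge2\mu f(x).\qquad∎$$

*Proof of Theorem 2:* Take $K$ from Lemma 7, and set $\eta=\min\{\varepsilon/4,e^{-2K}/54\}$. Use the Paley schedule with $q=q(n-1)$, so that $\nu_q=(1+o(1))\sqrt n/4$. The requirements on $n$ below do not depend on $B$, $D$, or $\gamma$.

*Case 1: $\gamma LD>\eta^2/6$.* Let $f(x)=\frac12x^T(\mu I+(L-\mu)\Pi_+)x$ and $x(0)=u$. By Lemma 5, $x(t)=(1-v(t))u$, where $v$ obeys (10) with $c=\gamma\mu$ and $\Gamma=\gamma D\nu_q(L-\mu)$. For large $n$,
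$$\Gamma/2-cD=\gamma D\big(\nu_q(L-\mu)/2-\mu\big)\ge1.$$
Lemma 6 with $\vartheta=1$ gives $v(t)\to\infty$, and hence $f(x(t))\to\infty$.

*Case 2: $\gamma LD\le\eta^2/6$.* For $H_\zeta$, the number $a$ in Lemma 5 is proportional to $\zeta$ and is at least $\zeta\nu_q(L+\ell)$. Also, $\gamma_0D\ge4/((L+\ell)(\sqrt n+3))$. At $\zeta=1-\varepsilon/4$ we therefore have, for large $n$,
$$\gamma Da\ge(1+\varepsilon)\Big(1-\frac\varepsilon4\Big)\frac{4\nu_q}{\sqrt n+3}\ge1+\eta.$$
Decrease $\zeta$ until $\gamma Da=1+\eta$, and let $f$ be the corresponding function from Lemma 7.

First run Algorithm 1 on the quadratic $\frac12x^TH_\zeta x$ from $x(0)=u+16e_n$, where $e_n$ is the last coordinate vector. By Lemma 5,
$$x(t)=(1-v(t))u+16(1-c)^te_n,$$
where $v$ obeys (10) with $c=\gamma\lambda$ and $\Gamma=1+\eta$. Part 2 of Lemma 6 applies.

We claim that $\|x(t)\|\ge(1+v(t))/3$. If $v(t)\ge2$, the component along $u$ gives this. Otherwise $ct<2$, and since $c\le1/2$, the last coordinate is at least $16\cdot4^{-ct}\ge1$, which proves the claim.

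Each local copy differs from $x(t)$ in norm by at most $v(t)-v(t-D)\le18\eta\|x(t)\|$. Since $\Pi x(t)=0$,
$$\frac{\|\Pi x^i(t)\|}{\|x^i(t)\|}\le\frac{18\eta}{1-18\eta}<e^{-2K}.$$
Every gradient is thus evaluated in the open cone where $f$ equals the quadratic. The run on $f$ is therefore identical, and $f(x(t))\ge\frac\mu2\|x(t)\|^2\to\infty$. ∎

### C. The Bound for Stationary Methods

Fix a stationary method that achieves rate $r$ as in Theorem 3, and translate coordinates so that $x(0)=0$. Let $\mathcal H$ be the set of real symmetric matrices with spectrum in $[\mu,L]$. With $q=q(n)$, put
$$\Lambda=e^{rB/2},\qquad H_0=\mu I+(L-\mu)\Pi_+,\qquad a=\nu_q(L-\mu),\qquad\widetilde H(w)=H_0-a(1-w^D)A.$$

**Lemma 8.** There are matrix functions $G_H$, for $H\in\mathcal H$, that are analytic on $|w|<\Lambda$, and a matrix function $\widetilde G$ that is analytic on $|w|<1$. They are real for real $w$, vanish at $w=0$, and satisfy
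$$G_H(1)=H^{-1},\qquad G_H-G_{H'}=G_H(H'-H)G_{H'},\qquad G_H-\widetilde G=G_H(\widetilde H-H)\widetilde G$$
on their common domains.

*Proof:* Run the method on $\frac12x^THx-\epsilon\,d^Tx$, where $d\in\mathbb R^n$, under the slow schedule or the Paley schedule. In both, all processors update together in rounds $k=0,1,\dots$. At $\epsilon=0$ the states never move. By the chain rule and induction, all iterates are differentiable in $\epsilon$ at $0$.

Let $z_k$ be the derivative of the iterate before round $k$, and let $g_k$ be the derivative of the vector of partial gradients used in that round. Linearizing Definition 3 gives
$$z_k=-\sum_{j=1}^kW_jg_{k-j},\qquad W_j=-\operatorname{diag}\big(X_i'\,(\partial_1F_i)^{j-1}\,\partial_2F_i\big),$$
with derivatives taken at the initial states. The series $W(w)=\sum_{j\ge1}W_jw^j$ converges near $0$ and depends only on the method.

Under the slow schedule, $g_k=Hz_k-d$. Near $w=0$ we therefore have
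$$(1-w)\sum_kz_kw^k=G_H(w)d,\qquad G_H:=(I+WH)^{-1}W.$$
The assumed rate gives
$$\|x(kB)-\epsilon H^{-1}d\|\le\sqrt{C\kappa}\,\Lambda^{-k}\|\epsilon H^{-1}d\|.$$
Dividing by $|\epsilon|$ and letting $\epsilon\to0$ shows that $z_k-H^{-1}d=O(\Lambda^{-k})$. Hence
$$G_H(w)d=H^{-1}d+(1-w)\sum_k(z_k-H^{-1}d)w^k$$
extends analytically to $|w|<\Lambda$, with value $H^{-1}d$ at $w=1$. This holds for every $d$.

Under the Paley schedule with $H=H_0$, Lemma 5 gives $g_k=H_0z_k-aA(z_k-z_{k-D})-d$, where $z_k=0$ for $k\le0$. The same calculation produces $\widetilde G:=(I+W\widetilde H)^{-1}W$. The assumed rate makes $z_k$ bounded, so $\widetilde G$ extends analytically to $|w|<1$.

Near $w=0$, the two difference identities follow from $(I+WH')^{-1}W=W(I+H'W)^{-1}$, which also holds with $\widetilde H$ in place of $H'$. They extend by analytic continuation. ∎

*Proof of Theorem 3:* We use one algebraic fact twice. If $G_1-G_2=c\,G_1uu^TG_2$ and $\phi_j=u^TG_ju$, then $\phi_1-\phi_2=c\phi_1\phi_2$, that is,
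$$(1+c\phi_1)(1-c\phi_2)=1. \tag{11}$$

*Step 1: stability under delays gives an upper bound.* For $w_0\in[0,1)$, set
$$c_0=a(1-w_0^D),\qquad H=\widetilde H(w_0)+c_0uu^T.$$
By (9), $Hu=\mu u$, and the eigenvalues of $H$ are
$$\mu,\qquad L-\frac{c_0}{\sqrt q+1},\qquad\mu+\frac{c_0}{\sqrt q-1}.$$
Since $0<c_0\le(\sqrt q-1)(L-\mu)/4$, we have $H\in\mathcal H$.

Write $\phi=u^TG_Hu$ and $\widetilde\phi=u^T\widetilde Gu$. Lemma 8 and (11) give
$$\big(1-c_0\phi(w_0)\big)\big(1+a(1-w_0^D)\widetilde\phi(w_0)\big)=1.$$
As a function of $w_0\in[0,1)$, the second factor is real and continuous. It never vanishes and equals $1$ at $w_0=0$, so it is positive. The first factor is then positive too. For $\Phi:=1+(L-\mu)\phi$, this says
$$\Phi(w_0)<1+\frac1{\nu_q(1-w_0^D)}. \tag{12}$$

*Step 2: the rate without delays gives a lower bound.* Fix $w_0=1/\Lambda$ and the corresponding $H$, $\phi$, and $\Phi$. For $0<c\le L-\mu$, the matrix $H+cuu^T$ belongs to $\mathcal H$. By Lemma 8 and (11), $1+c\phi$ has no zero in $|w|<\Lambda$. Thus $\Phi$ omits $(-\infty,0]$ on this disc, and the real part of its principal square root is a positive harmonic function. Moreover, $\Phi(1)=1+(L-\mu)/\mu=\kappa$.

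By Harnack's inequality, a positive harmonic function on this disc, multiplied by $(\Lambda-w)/(\Lambda+w)$, is nonincreasing in $w\in[0,\Lambda)$. Comparing $w=1/\Lambda$ with $w=1$ gives
$$\sqrt{\Phi(1/\Lambda)}\ge\sqrt\kappa\,\frac{\Lambda-1}{\Lambda+1}\cdot\frac{\Lambda^2+1}{\Lambda^2-1}=\sqrt\kappa\,\frac{\Lambda^2+1}{(\Lambda+1)^2}\ge\frac{\sqrt\kappa}2. \tag{13}$$

*Step 3: comparison.* We have $w_0^D=e^{-rBD/2}$, and $1/(1-e^{-y})\le1+1/y$ for $y>0$. So (12) and (13) give
$$\frac\kappa4<1+\frac1{\nu_q}\Big(1+\frac2{rBD}\Big),\qquad\text{that is,}\qquad\nu_q(\kappa-4)-4<\frac8{rBD}.$$
Since $\nu_q\ge\nu_5>0.247$ and $\kappa\ge41$, the left side of the last inequality is at least $\nu_q\kappa/2>0$. This proves the first bound in the theorem.

Every power of $5$ is congruent to $1$ modulo $4$, so $q>n/5$. Hence $\nu_q\ge0.11\sqrt q\ge\sqrt n/21$, and the second bound follows. ∎
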